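# Maintaining Near Neighbors for Every Point in High Dimensions: A Threshold at √2

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic facility location algorithm of Bhattacharya, Goranci, Jiang, Qian and Zhang rests on a *near-neighbor indicator*: a bit for every point that tells whether it has a close neighbor. Given a $\rho$-approximate nearest neighbor oracle, their bits are accurate up to a factor $2\rho$ in distance. We ask how accurate such bits can be, and at what cost.

In general metrics, every oracle-based algorithm that beats $2\rho$ needs $\Omega(\sqrt n)$ amortized time. In $\mathbb R^d$, the threshold for sublinear update time is $\sqrt2$. A factor $c<\sqrt2$ forces $\Omega(n)$ changes per update, even for $d=O(\log n)$. For fixed $c>\sqrt2$ and $\varepsilon>0$, we achieve amortized time $O(d^2n^{\alpha(c)+\varepsilon})$, where
$$\alpha(c)=c^2-1-c\sqrt{c^2-2}<1 .$$
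The algorithm is correct with high probability over polynomially many adaptive updates. With an extra factor $k\log\Delta$, where $\Delta$ is the aspect ratio, it explicitly maintains a $c$-approximate $k$-nearest-neighbor graph. An exponent below $\alpha(c)$ would beat the hashing barrier for nearest neighbor search on random instances.

## 1. Introduction

Clustering algorithms often need local information about *all* input points, such as their nearest neighbors or the density around them. Keeping this information current is harder than answering a query, because one update may affect many points, and these points must first be found.

Bhattacharya et al. (2024) isolated the simplest task of this kind. Fix a scale $\lambda>0$. A *near-neighbor indicator with slack $c$* stores a bit for each point $x$ of a dynamic set $P$. The bit must be 1 if another point is within distance $\lambda$ of $x$, and 0 if no other point is within $c\lambda$. They obtain slack $2\rho$ from a $\rho$-approximate nearest neighbor oracle, and use it to maintain the radii of Mettu & Plaxton (2003) within a factor $30\rho$.

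Even an exact oracle gives only slack 2 in this way. We ask whether the factor 2 is necessary, and what the best accuracy is in Euclidean space.

Our answer also covers a richer object. A *$c$-approximate $k$-nearest-neighbor graph* lists $\min(k,|P|-1)$ other points for every $x\in P$. For each $j$, the $j$-th closest listed point must be at most $c$ times as far from $x$ as the true $j$-th nearest neighbor.

All outputs are *explicit*: they are stored, and every change is reported. The number of changes is the *recourse*. Throughout, $P$ starts empty and never has more than $n$ points.

**Theorem 1.1.** *Fix $c>\sqrt2$ and $\varepsilon>0$. Let $P\subset\mathbb R^d$ undergo $\mathrm{poly}(n)$ insertions and deletions chosen by an adaptive adversary. With high probability (whp), one can maintain:*

*(i) a near-neighbor indicator with slack $c$, with amortized update time $O(d^2n^{\alpha(c)+\varepsilon})$ and amortized recourse $O(\log^2n)$;*

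*(ii) a $c$-approximate $k$-nearest-neighbor graph, provided all distances lie in $[1,\Delta]$ for a given $\Delta\ge2$. The amortized update time is $O(kd^2n^{\alpha(c)+\varepsilon}\log\Delta)$, the amortized recourse is $O(k\log^2n\log\Delta)$, and every in-degree is $O(k\log n\log\Delta)$.*

For comparison, grant the earlier indicator an oracle with the optimal hashing exponent $1/(2\rho^2-1)$ of Andoni & Razenshteyn (2015). Its update exponent is then $2/(c^2-2)$ for $c>2$. This exceeds $\alpha(c)$ by a factor of more than four, although its amortized recourse is constant.

| Slack $c$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| Exponent of the earlier indicator | not attained | 1 | 0.286 | 0.143 |
| $\alpha(c)$ | 0.5 | 0.172 | 0.063 | 0.033 |

The same accuracy carries over to the Mettu–Plaxton radii $r_x$, defined in Section 2.

**Corollary 1.2.** *Fix $c>\sqrt2$ and $\varepsilon>0$. Suppose that all distances lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, and that an oblivious adversary makes $\mathrm{poly}(n)$ updates. Whp, one can maintain estimates $r_x\le\hat r_x\le c\,r_x$ for all $x\in P$ in amortized time $O(d^2n^{\alpha(c)+\varepsilon})$.*

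Three limitations complement these results.

**Theorem 1.3.** *Consider algorithms that are correct on the whole update sequence with probability at least $2/3$.*

*(i) Fix $1\le c<\sqrt2$. In dimension $O(\log n)$, maintaining the indicator, the $1$-nearest-neighbor graph, or the radii with factor $c$ requires expected amortized recourse $\Omega(n)$.*

*(ii) In general metrics, accessed through distance queries and $\rho$-approximate nearest neighbor oracles, an indicator with slack $c<2\rho$ requires expected amortized time $\Omega(\sqrt n)$.*

*(iii) Suppose a Euclidean indicator with slack $c>\sqrt2$ has amortized time $\mathrm{poly}(d)\,n^\beta$, where $0\le\beta<\alpha(c)$. Then there is $\sigma\in(0,1)$ with $\beta<\frac{1-\sigma}{1+\sigma}$ for which a random nearest neighbor instance of correlation $\sigma$ can be preprocessed, and $n$ queries answered online, in total time $n^{1+\beta+o(1)}$.*

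The random instances are defined in Section 5. On them, the exponent $\frac{1-\sigma}{1+\sigma}$ is optimal in the list-of-points model, which captures hashing and filtering methods (Andoni et al., 2017). Part (iii) is therefore evidence that $\alpha(c)$ is the right exponent. Unlike parts (i) and (ii), it is not an unconditional lower bound.

### 1.1. Technical Overview

Take $\lambda=1$.

**Why √2 appears.** A Euclidean ball of fixed radius $R<c/\sqrt2$ contains only $O(1)$ points at pairwise distances above $c$. This is the bound of Rankin (1955), the Euclidean analogue of the Johnson bound. If many points in such a ball still need neighbors, they can serve one another.

**Exact search among the remaining points.** An approximate query may return an irrelevant point and miss one whose bit must change. We therefore search *exactly* among the points that still need neighbors. Following Andoni & Razenshteyn (2015), we alternate between shrinking enclosing balls and applying random filters. We stop at radius $R$, where the bound above lets us thin each bucket to constant size. Until then, two points at distance at most 1 have directions with correlation at least $\sigma=\sqrt{1-R^{-2}}$. The resulting exponent $\frac{1-\sigma}{1+\sigma}$ tends to $\alpha(c)$ as $R\to c/\sqrt2$.

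**Reversing the search.** A new point also needs neighbors among the old points, which we cannot search exactly. We process new points in blocks and let them collect approximate neighbors. An old point that is collected too often is withdrawn, and instead makes one exact query *into the block*. Every point then occurs in few lists, so deletions are cheap even against an adaptive adversary.

### 1.2. Related Work

The closest work is Bhattacharya et al. (2024). From it we take the problem, the use of witnesses with bounded load, and the subsampling approach to the radii, which builds on Bădoiu et al. (2005).

Finding the points affected by an insertion is a reverse nearest neighbor problem. Arthur & Oudot (2010) solve it for static high-dimensional sets. Their query time depends on the number of approximate reverse neighbors, which can be linear. Practical systems such as that of Xia et al. (2026) update neighbor lists by approximating the affected set. We know of no earlier worst-case analysis giving sublinear update time for any of our three tasks with a factor below 2 in high dimensions.

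Our search tree adapts those of Andoni & Razenshteyn (2015) and Andoni et al. (2017). We also use the hash functions of Datar et al. (2004), spherical hashing (Andoni et al., 2014), and the logarithmic method of Bentley & Saxe (1980). Handling adaptive queries by repetition and a union bound over a net is standard; see Cherapanamjeri & Nelson (2020). Andoni et al. (2026) study robust near neighbor queries. The new ingredients here are thinning at the Rankin radius and the reversed search.

## 2. Preliminaries

**Notation and model.** We write $B(x,r)$ for the closed ball and $B_P(x,r)=P\cap B(x,r)$. The radius $r_x$ is defined by $\int_0^{r_x}|B_P(x,s)|\,ds=1$. A point that is deleted and inserted again counts as a new point.

We use a real RAM with rounding and with uniform and Gaussian samples. A *vector operation* is a step taking $O(d)$ time. "Whp" means with probability $1-n^{-C}$ for any desired constant $C$. Hidden constants may depend on $c$, $\varepsilon$ and $C$. The adaptive adversary sees everything except future random choices.

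**Gaussian tails.** Let $\Gamma_t(s)$ be the probability that two standard Gaussians with correlation $s$ are both at least $t$, and let $p=\Gamma_t(1)$. By Slepian's inequality, $\Gamma_t$ is nondecreasing. We use the standard estimates, valid for fixed $s>-1$ as $t\to\infty$:
$$p=e^{-(1+o(1))t^2/2},\qquad \Gamma_t(s)=p^{\,1+\frac{1-s}{1+s}+o(1)}. \tag{1}$$

**Lemma 2.1.** *Fix $R<c/\sqrt2$. Let $\mu=1-2R^2/c^2$ and $M=\lceil5k/\mu\rceil$. Given $M$ points in a ball of radius $R$, one can find in $O(dk^2)$ time a nonempty subset in which each point has at least $2k$ others within distance $c$.*

*Proof.* Let $o$ be the center of the ball. Summing over ordered pairs,
$$\sum_{y,z}\|y-z\|^2=2M\sum_y\|y-o\|^2-2\Big\|\sum_y(y-o)\Big\|^2\le2M^2R^2 .$$
So at most $(1-\mu)M^2$ ordered pairs have distance above $c$. The graph joining distinct points within distance $c$ therefore has at least $(\mu M^2-M)/2\ge2kM$ edges. Repeatedly remove vertices of degree below $2k$. This removes at most $(2k-1)M$ edges, so some vertices remain. □

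## 3. A Static Building Block

**Theorem 3.1.** *Fix $c>\sqrt2$ and $\varepsilon>0$. There are a constant $R\in(1,c/\sqrt2)$ and $Q=\Theta(d^2n^{\alpha(c)+\varepsilon})$ with the following property. Given $X\subset\mathbb R^d$ with $|X|\le n$, one can build in time $|X|Q$ an explicit family of subsets of $X$, called buckets, each contained in a ball of radius $R$. A point can be activated or deactivated in time $Q$, and two queries are supported.*

- *$\mathrm{Find}(q)$ takes time $Q$. It returns an active point within distance $c$ of $q$, or declares that no active point is within distance $1$.*
- *$\mathrm{Report}(q)$ returns exactly the active points within distance $1$ of $q$. It takes time $mQ$ if each bucket has at most $m$ active points, where $m\ge1$.*

*Whp, the answers are correct simultaneously for all $q\in\mathbb R^d$ and all active sets. The time bounds, and the distance bounds on returned points, always hold.*

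The proofs of three technical claims are deferred to Appendix A. We first treat one fixed query. Call a pair *near* if its distance is at most 1, and *far* if its distance exceeds $c$.

A *scheme* for $Y$ is a random family of buckets, together with a rule assigning a list $\mathcal C(q)$ of buckets to each $q$. It *catches* $(x,q)$ if some bucket of $\mathcal C(q)$ contains $x$. It has *cost* $w$ if, for all fixed $x$ and $q$, each of the following has expectation at most $w$:

1. the number of vector operations needed to build it, divided by $|Y|$;
2. the number of buckets containing $x$;
3. the number of vector operations needed to compute $\mathcal C(q)$;
4. the number of entries in the buckets of $\mathcal C(q)$ that are far from $q$.

### 3.1. Inside a Small Ball

**Lemma 3.2.** *Fix $R<c/\sqrt2$. Every $Y\subset B(o,R)$ has a scheme of cost $O(|Y|^{\alpha(c)})$ that catches each near pair $(x,q)\in Y\times B(o,R)$ with probability at least $3/4$.*

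*Proof.* First recall spherical hashing. Draw $N$ Gaussian vectors $g_i$. Map a unit vector $y$ to the first $i$ with $\langle g_i,y\rangle\ge t$, or to 0 if there is none. As $N\to\infty$, the collision probability at angle $\theta$ tends uniformly to
$$\frac{\Gamma_t(\cos\theta)}{2p-\Gamma_t(\cos\theta)} .$$
This is nonincreasing in $\theta$, and equals $p^{\tan^2(\theta/2)+o(1)}$ for fixed $\theta<\pi$, by (1). Fix $0\le\theta_1<\theta_2<\pi$. For large constants $t$ and $N$, angles at most $\theta_1$ collide with probability at least $p_1$, and angles at least $\theta_2$ with probability at most $p_2$. Here $\kappa=\ln p_1/\ln p_2$ can be made arbitrarily close to $\tan^2(\theta_1/2)/\tan^2(\theta_2/2)$.

Concatenate $\ell=\lceil\ln|Y|/\ln(1/p_2)\rceil$ such functions, and build $\lceil2p_1^{-\ell}\rceil=O(|Y|^\kappa)$ independent tables. A pair at angle at most $\theta_1$ collides in some table with probability at least $1-e^{-2}>3/4$. In expectation, a query meets at most one point per table at angle at least $\theta_2$.

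Now take a small constant $\gamma$ that divides $R$. Move each point of $B(o,R)$ radially outward to the next positive multiple of $\gamma$, using any fixed direction for $o$. Near pairs end at distance at most $u=1+2\gamma$, and far pairs at distance above $v=c-2\gamma$. Treat each of the $O(1)$ pairs of a data radius $a$ and a query radius $b$ separately.

If $|a-b|>u$, there are no near pairs, and we store nothing. If $a+b\le v$, there are no far pairs, and one bucket suffices. Otherwise $|a-b|\le u<v<a+b$, and we hash the directions as above. A distance $s$ corresponds to the angle with
$$\tan^2(\theta/2)=\frac{s^2-(a-b)^2}{(a+b)^2-s^2}.$$
Since $(a+b)^2\le2c^2$, the ratio of these values at $s=u$ and $s=v$ is
$$\frac{u^2-(a-b)^2}{v^2-(a-b)^2}\cdot\frac{(a+b)^2-v^2}{(a+b)^2-u^2}\le\frac{u^2}{v^2}\cdot\frac{2c^2-v^2}{2c^2-u^2}.$$
As $\gamma\to0$, the right side tends to
$$\frac1{2c^2-1}<\frac1{c^2-1+c\sqrt{c^2-2}}=\alpha(c).$$
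So we can choose $\kappa<\alpha(c)$, which absorbs the logarithmic factors for hashing and table lookup. For $q\notin B(o,R)$, set $\mathcal C(q)=\emptyset$. □

### 3.2. Arbitrary Point Sets

**Lemma 3.3.** *Fix $\beta\in(\alpha(c),1)$. There is $R\in(1,c/\sqrt2)$ such that every set of at most $n$ points has a scheme of cost $n^{\beta+o(1)}$ whose buckets lie in balls of radius $R$, and which catches each near pair with probability at least $1/4$.*

**Parameters.** Let $\sigma=\sqrt{1-R^{-2}}$ and $\alpha_R=\frac{1-\sigma}{1+\sigma}$. At $R=c/\sqrt2$ we have $\alpha_R=\frac{c^2}{2}(1-\sigma)^2=\alpha(c)$. Hence we can fix $R\in(1,c/\sqrt2)$ and $\eta\in(0,1)$ with $\alpha_R<\beta(1-\eta)$. For a sufficiently large constant $t$, put
$$h=\lceil4/\eta\rceil,\quad\delta=h^{-2},\quad\varphi=p^{1-\eta},\quad\tau=p^h/h^2,\quad T=\lceil8/\Gamma_t(\sigma)\rceil .$$
By (1), $Tp\varphi^\beta=p^{\beta(1-\eta)-\alpha_R+o(1)}$. So for large $t$,
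$$Tp\varphi^\beta\le1/2. \tag{2}$$

**The roots.** Let $\ell=\lceil\log_2(4n)\rceil$ and $W=4\ell$. Partition space into cells using $\ell$ independent functions $y\mapsto\lfloor(\langle g,y\rangle+s)/W\rfloor$, with $g$ Gaussian and $s$ uniform in $[0,W]$. In each nonempty cell, pick a data point as center and keep only the points within $2W$ of it. They form the *root* of that cell.

A near pair $(x,q)$ is separated with probability at most $\ell/W=1/4$. A point at distance above $2W$ from $x$ shares its cell with probability at most $2^{-\ell}\le1/(4n)$. Thus $x$ belongs to the root of the cell of $q$ with probability at least $1/2$.

**The trees.** A node is a triple $(Y,o,r)$ with $\emptyset\ne Y\subset B(o,r)$. Its *height* is the least integer $j\ge0$ with $r(1-\delta^2)^{j/2}\le R-1$. Roots have $r=2W$, so their height is at most some positive integer $J=O(\log\log n)$. Let $\zeta=1/(4J)$ and $K=\lceil1/(\tau\zeta)\rceil$.

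Each node stores the scheme of Lemma 3.2 for $Y\cap B(o,R)$. These schemes supply all the buckets. A node of height 0 has no children. Any other node discards $o$ from $Y$, if present, and creates the following children whenever they are nonempty. Here $\hat y=(y-o)/\|y-o\|$.

*Cone children.* Sample $u_1,\dots,u_K$ independently and uniformly from $Y$. Give each $y\in Y$ to the first $i$ with $\langle\hat y,\hat u_i\rangle>\delta$, if there is one. Child $i$ has center $o+\delta r\hat u_i$ and radius $r\sqrt{1-\delta^2}$, so its height is one less. This ball contains the child's points. Indeed, if $\|y-o\|=s\le r$, the squared distance from $y$ to the new center is at most $s^2-2\delta^2rs+\delta^2r^2$. By convexity in $s$, this is at most $(1-\delta^2)r^2$.

*Filter children.* Let $Y'$ be the set of points in no cone child. Draw independent Gaussians $g_1,\dots,g_T$, and let $Y_i=\{y\in Y':\langle g_i,\hat y\rangle\ge t\}$. Create the child $(Y_i,o,r)$ only if $|Y_i|\le\varphi|Y|$.

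A query $q$ starts at the root of its cell. From each node it visits all cone children and, if $q\ne o$, the filter children with $\langle g_i,\hat q\rangle\ge t$. Its list $\mathcal C(q)$ combines the lists of all visited nodes.

**Analysis.** Say that $Y'$ is *spread* if at most $\tau|Y|^2$ pairs $(y,z)\in Y'\times Y'$ satisfy $\langle\hat y,\hat z\rangle>\delta$.

**Claim 3.4.** *The set $Y'$ is spread with probability at least $1-\zeta$. Given a spread $Y'$, each $i$ satisfies $\Pr[|Y_i|>\varphi|Y|]\le\Gamma_t(\sigma)/2$.*

**Claim 3.5.** *Let a node of height $j$ contain $x$, and let $(x,q)$ be near. A search for $q$ started at this node misses $x$ with probability at most $1/4+j\zeta\le1/2$.*

**Claim 3.6.** *For fixed $q$, the expected sum of $|Y|^\beta$ over the nodes visited by $q$ is at most $(4K)^Jn^\beta$.*

*Proof of Lemma 3.3.* By the analysis of the roots and Claim 3.5, a near pair is caught with probability at least $1/4$.

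A visited node contributes $O(K|Y|^\beta)$ to the expected query time and to the expected number of far entries. Likewise, a node contributes $O(K|Y|^\beta)$ construction time and bucket memberships for each of its points. A data point lies only in nodes that it would visit as a query. Claim 3.6 therefore bounds all four costs by $O(K(4K)^Jn^\beta+\log^2n)$. This is $n^{\beta+o(1)}$ because $J,K=O(\log\log n)$. □

### 3.3. Proof of Theorem 3.1

Choose $\gamma>0$ so that $c'=(c-\gamma)/(1+\gamma)$ satisfies $c'>\sqrt2$ and $\alpha(c')<\alpha(c)+\varepsilon/2$. Apply Lemma 3.3 for $c'$, with $1+\gamma$ as the unit of length. Now "near" means at most $1+\gamma$, and "far" means above $c-\gamma$. The bucket radius is still in $(1,c/\sqrt2)$, and we can take the cost to be $w=O(n^{\alpha(c)+\varepsilon/2})$.

Build $O(d+\log n)$ independent copies, with three cutoffs:

- abandon a copy whose construction exceeds $32|X|w$ vector operations;
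- remove a point from a copy if it lies in more than $32w$ of its buckets;
- during a query, skip a copy if computing its list exceeds $32w$ vector operations.

A copy is *good* for a near pair $(x,z)$ if it catches the pair, no cutoff affects the pair, and $\mathcal C(z)$ has at most $32w$ far entries. By Markov's inequality, this has probability at least $1/4-4/32=1/8$.

By a volume comparison, each $x$ is near only $2^{O(d)}$ points of the grid $(\gamma/\sqrt d)\mathbb Z^d$. So whp every near pair of a data point and a grid point has a good copy. Assume this event.

Each bucket keeps its active points in a doubly linked list, and each point keeps pointers to its entries. A query $q$ is rounded to a grid point $z$ with $\|q-z\|\le\gamma$.

$\mathrm{Report}$ scans all active entries of $\mathcal C(z)$ in all copies, and keeps the points within distance 1 of $q$. Any such point is near $z$, so its good copy supplies it.

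$\mathrm{Find}$ scans up to $32w+1$ active entries per copy, and returns any point within distance $c$ of $q$. Suppose an active $x$ is within distance 1 of $q$, and consider a good copy for $(x,z)$. The scan either reaches $x$ or sees more than $32w$ entries. In the second case, one entry is within $c-\gamma$ of $z$, and hence within $c$ of $q$.

All time bounds follow, since $dw(d+\log n)=O(d^2n^{\alpha(c)+\varepsilon})$. □

## 4. The Dynamic Algorithm

### 4.1. Maintaining Neighbor Lists at One Scale

**Theorem 4.1.** *In the setting of Theorem 1.1, let $\lambda>0$ and $k\ge1$. Whp, one can maintain lists $L(x)\subseteq B_P(x,c\lambda)\setminus\{x\}$ such that every $x\in P$ satisfies*
$$|L(x)|\ge k\qquad\text{or}\qquad L(x)\supseteq B_P(x,\lambda)\setminus\{x\}.$$
*The amortized time is $O(kd^2n^{\alpha(c)+\varepsilon})$, the amortized recourse is $O(k\log^2n)$, and each point occurs in $O(k\log n)$ lists.*

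Scale so that $\lambda=1$. Take $R$ and $Q$ from Theorem 3.1, applied with $\varepsilon/2$, and take $M=O(k)$ from Lemma 2.1. Each point is either *settled* or *open*. To *settle* a point is to declare it settled and give it a list of exactly $2k$ points.

**Invariant 4.2.** *After each update, every settled $x$ has $|L(x)|\ge k$, and every open $x$ has $L(x)\supseteq B_P(x,1)\setminus\{x\}$.*

We partition $P$ into blocks $X_0,\dots,X_H$, where $H=\lceil\log_2n\rceil$. Each block has two instances of Theorem 3.1. In the first, used for $\mathrm{Report}$, the open members are active. In the second, used for $\mathrm{Find}$, all members are active unless temporarily *hidden*. Querying the second instance of every block implements $\mathrm{Find}$ on all unhidden points of $P$ in $O(Q\log n)$ time. A point that leaves a block is deactivated in both instances.

We use four subroutines.

**Thin$(Z)$.** Here $Z$ is a subset of one block and lies in a ball of radius $R$. While $Z$ has at least $M$ open points, apply Lemma 2.1 to $M$ of them. Settle every point of the resulting *group*, replacing its list by $2k$ other group members within distance $c$.

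**Announce$(y,X)$.** Let $Z$ be the result of $\mathrm{Report}(y)$ in block $X$, excluding $y$. Call $\mathrm{Thin}(Z)$, which is allowed because $R>1$. Add $y$ to the list of each point of $Z$ that is still open, unless it is already there.

**Build$(X)$.**

1. Make all members open, empty their lists, and construct both instances with fresh randomness. Call $\mathrm{Thin}$ on each bucket of the first instance.
2. Process each open $x\in X$ in turn. Hide $x$. While $|L(x)|<2k$ and $\mathrm{Find}(x)$ returns a point $y$, add $y$ to $L(x)$ and hide $y$. If $|L(x)|=2k$, settle $x$ with this list. A point becomes *saturated* once it has been added to $k$ lists during this step. At the end of each turn, unhide all unsaturated points.
3. For each saturated $y$, call $\mathrm{Announce}(y,X)$ and unhide $y$.

**Place$(x)$.** If this is the $s$-th call, let $i\le H$ be the largest integer such that $2^i$ divides $s$. Merge $x$ and the current members of $X_0,\dots,X_i$ into a new block $X_i$, leaving the lower blocks empty. Call $\mathrm{Build}(X_i)$.

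**Insertion of $y$.** Announce $y$ to every block, and then call $\mathrm{Place}(y)$.

**Deletion of $y$.** Remove $y$ from its block and, using back pointers, from all lists. While some settled $x$ has $|L(x)|<k$, remove $x$ from its block and call $\mathrm{Place}(x)$. Such an $x$ stays in the lists of other points.

**Lemma 4.3.** *If all static instances are correct, Invariant 4.2 holds.*

*Proof.* The deletion procedure enforces the condition on settled points. It terminates because $\mathrm{Build}$ never creates a settled point with a short list.

Let $x\in X$ be open at the end of $\mathrm{Build}(X)$, and let $y\ne x$ be within distance 1 of $x$. The last call to $\mathrm{Find}(x)$ returned nothing, so $y$ was hidden at that moment. Hence $y$ was already in $L(x)$, or it was saturated. In the second case, step 3 reports $x$ and adds $y$ to $L(x)$.

Afterwards, every inserted point is announced to $X$. While $x$ remains open in $X$, only deleted points leave its list. □

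**Lemma 4.4.** *During the lifetime of a block, any point $y$ is added to at most $2M+k$ lists of its members.*

*Proof.* A settled member never becomes open again within the same block. So $y$ belongs to at most one group, which accounts for at most $M$ lists. Step 2 accounts for at most $k$ lists. Finally, $y$ is announced to the block at most once: in step 3 if it was present when the block was built, and on its insertion otherwise. After thinning, that announcement affects fewer than $M$ open points. □

*Proof of Theorem 4.1.* By Lemma 4.4, each point occurs in $O(k\log n)$ lists.

Consider $U$ updates. Deletions remove $O(Uk\log n)$ entries from the lists of other points. A settled point is placed again only after losing more than $k$ entries in this way. Thus there are $O(U\log n)$ calls to $\mathrm{Place}$.

A new block $X_i$ has at most $2^i$ members. For $i<H$, they all come from the last $2^i$ calls, and for $i=H$ we use $n\le2^H$. Level $i$ is built at most once per $2^i$ calls. Hence all blocks ever built have total size $O(U\log^2n)$.

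We charge to a block all the thinning done during its lifetime. An application of Lemma 2.1 settles more than $2k$ points, so these applications and the deactivations cost $O(dk+Q)$ per member.

After step 1, every bucket of the first instance has fewer than $M$ active points. Each $\mathrm{Report}$ therefore takes $O(kQ)$ time. Step 2 makes $O(k|X|)$ calls to $\mathrm{Find}$ and adds at most $2k|X|$ entries, so at most $2|X|$ points become saturated. A block thus costs $O(k|X|Q\log n)$ time and $O(k|X|)$ list additions. The announcements of an insertion cost a further $O(kQ\log n)$ time and $O(k\log n)$ additions.

Charge each removal from a list to the corresponding addition. The total time is $O(UkQ\log^3n)$, and the total recourse is $O(Uk\log^2n)$.

Each static instance draws its randomness after its point set is determined. Conditioned on the history, it is whp correct for all future queries and active sets. A union bound over the $\mathrm{poly}(n)$ instances, together with Lemma 4.3, completes the proof. □

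### 4.2. Proof of Theorem 1.1

For (i), take $k=1$, and set the bit of $x$ to 1 exactly when $L(x)\ne\emptyset$.

For (ii), choose $\gamma>0$ so that $c'=c/(1+\gamma)$ satisfies $c'>\sqrt2$ and $\alpha(c')<\alpha(c)+\varepsilon/2$. Run Theorem 4.1 with $c'$ and $\varepsilon/2$ at the $O(\log\Delta)$ scales $(1+\gamma)^i$. For each $x$, keep the union of its lists in a search tree ordered by distance, and output the closest $k$ points, or all of them if there are fewer. Each list change causes $O(1)$ output changes.

Let $j\le\min(k,|P|-1)$, and let $s$ be the distance from $x$ to its $j$-th nearest neighbor. Some scale $\lambda$ lies in $[s,(1+\gamma)s]$. At that scale, $L(x)$ has at least $j$ points, all within $c'\lambda\le cs$. □

### 4.3. Proof of Corollary 1.2

For each $i=0,\dots,H$, assign every point independently to one of $2^i$ uniformly random classes. Within each class, maintain a $c$-approximate $k$-nearest-neighbor graph, where $k$ is a large constant times $\log n$. We apply Theorem 1.1(ii) after rescaling, with $\varepsilon/2$.

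Fix $x$, and write $N(s)=|B_P(x,s)|$. Let $a_i(s)$ count the other points of its level-$i$ class within distance $s$. Let $b_i(s)$ count its listed level-$i$ neighbors within distance $s$. Then
$$\min\{k,a_i(s/c)\}\le b_i(s)\le a_i(s).$$
The variable $a_i(s)$ is binomial with mean $m_i(s)=2^{-i}(N(s)-1)$. There are at most $n$ distinct balls around $x$, and the adversary is oblivious. So Chernoff bounds give, whp at all times and for all $x,i,s$,
$$|a_i(s)-m_i(s)|\le\tfrac18\max\{m_i(s),k/8\}.$$

Let $\tilde N(s)$ be 1 plus the maximum of $b_0(s)$ and all values $2^ib_i(s)$ with $b_i(s)\ge k/8$. We claim that
$$\tfrac78N(s/c)\le\tilde N(s)\le\tfrac87N(s). \tag{3}$$
For the upper bound, $b_i(s)\ge k/8$ implies $a_i(s)\ge k/8$, and hence $a_i(s)\le\frac87m_i(s)$. For the lower bound, level 0 suffices if $N(s/c)-1\le k$. Otherwise, choose $i$ with $m_i(s/c)\in(k/4,k/2]$. Then $b_i(s)\ge\frac78m_i(s/c)\ge k/8$.

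Define $\hat r_x$ by $\int_0^{\hat r_x}\tilde N(s)\,ds=8/7$. The upper bound in (3) gives $\hat r_x\ge r_x$. The lower bound gives $\int_0^{cr_x}\tilde N(s)\,ds\ge7c/8>8/7$, so $\hat r_x\le cr_x$.

We recompute $\hat r_x$ in polylogarithmic time whenever one of its lists changes. The amortized number of such changes is polylogarithmic. □

## 5. Lower Bounds

### 5.1. Below √2: Proof of Theorem 1.3(i)

Choose $b$ with $1/\sqrt2<b<1/c$. In dimension $O(\log n)$, scaled random sign vectors give $\lfloor n/2\rfloor$ points of norm $b$ with pairwise distances above 1. Insert them, and then insert and delete the origin $n$ times. With $\lambda=b$, each of these updates forces all the bits to change. It also forces every $c$-approximate nearest neighbor to change.

For the radii, replace the origin by $m$ points within $1/m$ of it, where $m$ is a constant with $b+2/m<1/c$. Without these points, every radius equals 1. With them, every original point has radius at most $b+2/m$. All the estimates must therefore change once in every $m$ updates. □

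### 5.2. The Factor 2ρ: Proof of Theorem 1.3(ii)

The algorithm may query any distance. It may also ask for a $\rho$-approximate nearest neighbor of any point in any set of other points.

Take the incidence graph of a projective plane of prime order $m=\Theta(\sqrt n)$. It has $N=m^2+m+1<n$ point vertices, $N$ line vertices, and $N(m+1)$ edges. It has no triangles and no 4-cycles. In the *base metric*, adjacent vertices have distance $\rho$, and all other pairs have distance $2\rho$. Set $\lambda=1$. The update sequence inserts all point vertices, and then inserts and deletes each line vertex in turn.

For each edge $e=xy$, with $x$ a point and $y$ a line, define a metric $D_e$ by three changes:

- $D_e(x,y)=1$;
- $D_e(x,z)=\rho+1$ for every other neighbor $z$ of $y$;
- $D_e(y,z)=\rho+1$ for every other neighbor $z$ of $x$.

This is a metric. All distances except $D_e(x,y)$ lie in $[\rho,2\rho]$, and $|D_e(x,z)-D_e(y,z)|\le1$ for all $z$. Because there are no 4-cycles, each pair of vertices is altered for at most two edges $e$.

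Let the oracle always return a nearest neighbor *in the base metric*. This answer is also valid in every $D_e$. If it is adjacent to the query, its distance is at most $\rho$, while every distance is at least 1. Otherwise no candidate is adjacent, so all candidates have distance in $[\rho+1,2\rho]\subseteq[2,2\rho]$.

Run the algorithm on the base metric and on $D_e$ with the same random bits. With probability at least $1/3$, both runs are correct. In that event, suppose the base run never queries a pair altered for $e$. Then the two runs are identical. The bit of $x$ is 0 just before $y$ is inserted, because $c<2\rho$ in the base metric. It is 1 just afterwards, because $D_e(x,y)=1$.

So, with probability at least $1/3$, the edge $e$ accounts for a distance query or a bit change in the base run. A query is counted for at most two edges, and a change for at most one. The expected work is at least $N(m+1)/6$ over $3N$ updates. □

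### 5.3. The Exponent: Proof of Theorem 1.3(iii)

A *random instance of correlation $\sigma$* consists of $n$ independent uniform points of $\{-1,1\}^d$, with $d=\lceil\log^2n\rceil$. A query is produced from a random data point, its *source*, by flipping each coordinate independently with probability $(1-\sigma)/2$. The task is to recover the source.

Since $\beta<\alpha(c)$, we can choose $\sigma>\sqrt{1-2/c^2}$ with $\beta<\frac{1-\sigma}{1+\sigma}$. Then choose $b$ with
$$c/\sqrt2<b<1/\sqrt{1-\sigma^2}.$$
Insert the vectors $bx/\sqrt d$ into an indicator with $\lambda=1$. By Hoeffding's inequality, whp all their distances are $(\sqrt2+o(1))b>c$. So all bits are 0.

Given a query $q$, insert $\sigma bq/\sqrt d$. Whp its squared distance to the image of its source is $b^2(1-\sigma^2)+o(1)<1$, so the bit of the source changes. Whp the source is also the data point closest to $q$. We recover it by scanning the points whose bits changed, and their number is bounded by the time of the update. Finally, delete the query, which resets all bits to 0.

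The preprocessing and $n$ queries use $3n$ updates, and hence $n^{1+\beta+o(1)}$ time. All queries are answered correctly with probability at least $2/3-o(1)$. □

## A. Missing Proofs in Section 3

*Proof of Claim 3.4.* Let $f_y$ be the fraction of points $z\in Y$ with $\langle\hat y,\hat z\rangle>\delta$. The point $y$ stays in $Y'$ with probability $(1-f_y)^K$. So the expected number of pairs counted in the definition of "spread" is at most
$$\sum_y(1-f_y)^Kf_y|Y|\le|Y|^2/K .$$
Markov's inequality gives the first statement.

Now fix a spread $Y'$, and draw $y_1,\dots,y_h$ independently and uniformly from $Y$. Then $\mathbf E[(|Y_i|/|Y|)^h]$ is the probability that they all lie in $Y_i$. With probability at most $h^2\tau=p^h$, two of the draws lie in $Y'$ and have directions with inner product above $\delta$. For every other tuple contained in $Y'$, the sum $v=\sum_j\hat y_j$ has $\|v\|^2\le h+h^2\delta=h+1$. For the whole tuple to lie in $Y_i$, we need $\langle g_i,v\rangle\ge ht$. This has probability at most
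$$e^{-h^2t^2/(2(h+1))}\le e^{-(h-1)t^2/2}=p^{h-1-o(1)} .$$
Markov's inequality and $h\eta\ge4$ now give
$$\Pr[|Y_i|>\varphi|Y|]\le p^{h-1-h(1-\eta)-o(1)}\le p^{3-o(1)}.$$
Since $\Gamma_t(\sigma)=p^{1+\alpha_R+o(1)}$ and $\alpha_R<1$, this is at most $\Gamma_t(\sigma)/2$ for large $t$. □

*Proof of Claim 3.5.* We use induction on $j$ and, for fixed $j$, on $|Y|$. If both $x$ and $q$ lie in $B(o,R)$, Lemma 3.2 bounds the failure probability by $1/4$. This case includes $j=0$.

Otherwise, one of the two points is at distance above $R>1$ from $o$. Seen from $o$, the unit ball around that point has angular radius at most $\arcsin(1/R)$. Thus neither point equals $o$, and $\langle\hat x,\hat q\rangle\ge\sigma$.

Condition on the samples $u_1,\dots,u_K$. Except with probability $\zeta$, the set $Y'$ is spread; assume that it is.

If $x$ lies in a cone child, the query visits that child. By induction, it fails with probability at most $1/4+(j-1)\zeta$.

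If $x\in Y'$, consider one filter. By Claim 3.4, with probability at least $\Gamma_t(\sigma)/2$, both $x$ and $q$ pass it and its child is created. That child has fewer points, so by induction the search there succeeds with probability at least $1/2$. The filters and their subtrees are independent. They therefore all fail with probability at most $(1-\Gamma_t(\sigma)/4)^T\le e^{-2}<1/4$.

Adding $\zeta$ to the larger of the two bounds proves the claim. □

*Proof of Claim 3.6.* Let $w_0=1$ and $w_j=2+2Kw_{j-1}$, so that $w_j\le(4K)^j$. We show that a search from a node $(Y,o,r)$ of height $j$ has expected sum at most $w_j|Y|^\beta$. We use the same induction as above, and the case $j=0$ is immediate.

The node itself contributes $|Y|^\beta$. Its cone children contribute at most $Kw_{j-1}|Y|^\beta$. Each filter child is visited with probability at most $p$ and has at most $\varphi|Y|$ points. By (2), the filter children together contribute at most $Tp\varphi^\beta w_j|Y|^\beta\le\frac12w_j|Y|^\beta$. The total is at most
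$$\left(1+Kw_{j-1}+\tfrac12w_j\right)|Y|^\beta=w_j|Y|^\beta .\qquad\square$$
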